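# HOW MANY KNOTS CAN EFFICIENT INDEPENDENT COMPONENT ANALYSIS USE?

Claude

*Autonomous unpublished manuscript*

The EFFICA algorithm of Chen and Bickel estimates an unmixing matrix by fitting the source scores with B-splines and iterating on the efficient score equation. Their efficiency theorem needs a knot spacing $\delta$ much larger than $n^{-1/11}$. We find the exact requirement when the sources and their scores have moments of all orders. We assume that the knots are nonrandom and fill out the support, that each knot interval carries enough probability (which keeps the number $N$ of splines below $n^{1/2}$), and that the starting value is accurate to some power of $\delta$. The algorithm is then efficient if and only if $N/(n\delta^2)\to0$, which allows about $n^{1/3}$ splines. At the boundary it has an explicit excess variance, and beyond it no starting value gives $\sqrt n$-consistency. We also show that the theorem cannot be extended to the cross-validation rule proposed with the algorithm. For symmetric sources with positive excess kurtosis and slowly growing, nearly symmetric working intervals, that rule selects two splines with probability tending to one. The iteration then leaves a fixed neighborhood of the true matrix, even when started at it.

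*AMS subject classifications.* Primary 62G20; secondary 62H12.

*Key words and phrases.* Independent component analysis, efficient score function, B-splines, degenerate U-statistics, cross-validation.

## 1. Introduction

In independent component analysis (ICA) one observes $n$ independent copies of

$$X=W_P^{-1}S,\tag{1.1}$$

where the sources $S_1,\dots,S_m$, $m\ge2$, are independent with unknown densities. The object is to estimate the nonsingular matrix $W_P$.

Some methods fix a nonlinearity or a reference density in advance [9, 10], and can be efficient only for sources that match this choice. Others learn the densities from the data [4, 16]. Chen and Bickel [4] proved efficiency for a method of the second kind, called EFFICA. At every iteration it refits the score of each source by the spline method of Cox [5] and Jin [11], without sample splitting or a penalty. Their condition C7 ties the knot spacing $\delta$ to the error of the starting value and forces $\delta\gg n^{-1/11}$. They expected their conditions to be much stronger than necessary. For practical use they proposed to choose the number of knots by cross-validation.

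We determine how far the theorem extends in both respects. Under conditions A1–A3 below, the cost of using $N$ splines is measured by

$$\lambda=c_*\frac{N}{n\delta^2},\qquad c_*\approx3.41 .$$

EFFICA is efficient exactly when $\lambda\to0$ for every source. When $\lambda$ has a positive limit, the variance rises above the information bound, while the inverse information matrix computed by the algorithm falls below it. When $\lambda\to\infty$, the $\sqrt n$ rate is lost. The cross-validation rule can fail in the opposite direction. Under conditions B1–B3, which cover logistic sources with the working intervals used in [4], it stops at $N=2$ and the iteration is repelled from the truth.

Variance terms of this type are known in other problems. Mammen and Park [13] studied the cost of smoothing in adaptive location estimation. Cattaneo, Crump and Jansson [2] obtained normal limits for kernel average derivatives in which a degenerate U-statistic contributes to first order, and Cattaneo, Jansson and Newey [3] did so for series estimates in partially linear models. The same mechanism produces our excess variance. We also use an expansion of series estimates familiar from Newey [14] and Newey and Robins [15], and Hall's martingale treatment of degenerate U-statistics [7]. Lee and Mesters [12] use the spline estimate of [4] in score tests, under sufficient conditions on the knots. We know of no earlier necessary condition for EFFICA.

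The estimates in [2, 3] have closed forms. Here the parameter moves the data across the knots, and the fit is recomputed at every step. The derivative of the estimating function therefore contains terms of order $\lambda$, and the main technical step is to show that they cancel.

Section 2 describes the algorithm. Section 3 states the results on the number of knots, and Section 4 treats cross-validation. The proofs occupy Sections 5 and 6 and the Appendix.

*Notation.* $P$ and $P_n$ denote population and empirical expectation, and $S^i$ is the $i$th copy of $S$. The $k$th row of $W$ is $W_k$, the identity matrix is $I$, and its $k$th row is $e_k$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $|\cdot|_\infty$ for the sup-norm. Coordinates of $vec(W)$ are indexed by pairs $(k,j)$. The positive constants $a$ and $C$ may change from line to line.

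## 2. The estimate

**2.1. The efficient score.** Let $r_k$ be the density of $S_k$, normalized by $ES_k=0$ and $\operatorname{med}|S_k|=1$. Put $\phi_k=-r_k'/r_k$, $\sigma_k^2=ES_k^2$, $\mathcal I_k=E\phi_k^2(S_k)$ and $\kappa(s)=2\cdot1(|s|\le1)-1$. The efficient score for $WW_P^{-1}$ is $vec(M)$ [1, 4], where

$$M_{kj}=-\phi_k(S_k)S_j\quad(j\ne k),\qquad M_{kk}=\beta_k\{\kappa(S_k)-v_kS_k/\sigma_k^2\},\tag{2.1}$$

$$v_k=2E[S_k;|S_k|\le1],\qquad u_k=2E[S_k\phi_k(S_k);|S_k|\le1],\qquad\beta_k=\frac{(1-u_k)\sigma_k^2}{\sigma_k^2-v_k^2}.$$

Its covariance matrix $\bar{\mathbf I}$ is block diagonal. The blocks for $\{(k,j),(j,k)\}$ and for $(k,k)$ are

$$\begin{pmatrix}\mathcal I_k\sigma_j^2&1\\1&\mathcal I_j\sigma_k^2\end{pmatrix}\qquad\text{and}\qquad\beta_k(1-u_k).\tag{2.2}$$

Under A1 below they are positive definite, because $\mathcal I_k\sigma_k^2>1$ for a non-Gaussian source and $1-u_k=2\{r_k(1)+r_k(-1)\}>0$.

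**2.2. The iteration.** For source $k$, take an interval $J_{nk}$ and place $n_k+4$ equally spaced knots on it, endpoints included. The spacing is $\delta_{nk}=|J_{nk}|/(n_k+3)$. Let $\mathcal G_{nk}$ be the span of the $n_k$ cubic B-splines on these knots. They vanish outside $J_{nk}$.

Given $W$, put $Y=WX$ and let $\hat\phi_k$ minimize

$$P_n[g^2(Y_k)-2g'(Y_k)],\qquad g\in\mathcal G_{nk}.\tag{2.3}$$

Define $\hat M$ as in Section 2.1, with $S$, $\phi_k$ and $E$ replaced by $Y$, $\hat\phi_k$ and $P_n$. Let

$$\mathbf m_n(W)=P_n\,vec(\hat M),\qquad\Sigma_n(W)=P_n[vec(\hat M)\,vec(\hat M)^T].$$

Since $vec(\hat MW^{-T})=(W^{-1}\otimes I)vec(\hat M)$, the iteration (2.14) of [4] is

$$\hat W^{(\nu+1)}=(I+\Delta)\hat W^{(\nu)},\qquad vec(\Delta)=\Sigma_n(\hat W^{(\nu)})^{-1}\mathbf m_n(\hat W^{(\nu)}).\tag{2.4}$$

The jumps of $\kappa$ make $\mathbf m_n$ discontinuous, and we do not claim that (2.4) converges exactly. We let $\hat W$ be any measurably chosen limit point. We call the algorithm *efficient* if all iterates are defined with probability tending to one and

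$$\limsup_{\nu\to\infty}\big|vec(\hat W^{(\nu)}W_P^{-1}-I)-\bar{\mathbf I}^{-1}P_n\,vec(M)\big|=o_P(n^{-1/2}).\tag{2.5}$$

When the iterates converge, this is the conclusion of Theorem 3.1 of [4].

## 3. Asymptotic properties

Let $\underline r_{nk}$ be the minimum of $r_k$ on $J_{nk}$. Consider the following conditions, for all $k$, some $c>0$ and large $n$.

**A1.** At most one source is Gaussian. Each $r_k$ is absolutely continuous on $\mathbb R$, and $\{r_k>0\}$ is an interval. Both $S_k$ and $\phi_k(S_k)$ have moments of all orders.

**A2.** The knots are nonrandom, $\delta_{nk}\to0$, $P(S_k\in J_{nk})\to1$, and

$$\underline r_{nk}\ge\delta_{nk}^{1/c},\qquad n\delta_{nk}\underline r_{nk}\min(1,n\delta_{nk}^3)\ge n^c .$$

**A3.** $P(|\hat W^{(0)}-W_P|\le\min_k\delta_{nk}^c)\to1$.

A1 asks for more moments than [4] does, and so excludes Student sources. It asks for less smoothness, since $\phi_k$ need not be continuous. It holds for logistic, Laplace and centered lognormal sources, and for finite normal mixtures.

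The product $n\delta_{nk}\underline r_{nk}$ measures the expected count in the sparsest knot interval. Under condition C5 of [4], which gives $\underline r_{nk}\ge a\delta_{nk}$, the inequalities in A2 hold for $\delta_{nk}\ge n^{-2/5+a}$. If the intervals grow so slowly that $\underline r_{nk}=n^{-o(1)}$, they hold for $\delta_{nk}=n^{-\alpha+o(1)}$ with any $0<\alpha<1/2$. Condition A3 replaces the exponent $11/2$ in C7 by an arbitrary positive one. Every starting value with a polynomial rate satisfies it.

Define

$$\lambda_{nk}=\frac{c_*n_k}{n\delta_{nk}^2},\qquad c_*=\frac{42}{\pi}\int_0^\pi\frac{40-15\cos\xi-24\cos2\xi-\cos3\xi}{1208+1191\cos\xi+120\cos2\xi+\cos3\xi}\,d\xi,\tag{3.1}$$

and $\lambda_n=\max_k\lambda_{nk}$. Let $\Lambda_n$ be the diagonal matrix with entry $\lambda_{nk}\sigma_j^2$ at $(k,j)$, $j\ne k$, and zero at $(k,k)$. Given numbers $\lambda_1^*,\dots,\lambda_m^*$, define $\Lambda$ from them in the same way.

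**THEOREM 3.1.** *Assume* A1 *and* A2.

(a) *If* A3 *holds and $\lambda_{nk}\to\lambda_k^*<\infty$ for each $k$, then with probability tending to one the iterates are defined and bounded. Moreover,*

$$\sqrt n\,vec(\hat WW_P^{-1}-I)\to_d\mathcal N\big(0,\ \bar{\mathbf I}^{-1}+\bar{\mathbf I}^{-1}\Lambda\bar{\mathbf I}^{-1}\big),\qquad\Sigma_n(\hat W)\to_P\bar{\mathbf I}+\Lambda .$$

(b) *If $\lambda_n\to\infty$, then for each $C_0$, with probability tending to one, the ball $\{|W-W_P|\le C_0n^{-1/2}\}$ contains no infinite orbit of* (2.4). *In particular, it contains no root of $\mathbf m_n$.*

(c) *Under* A3, *the algorithm is efficient if and only if*

$$\frac{|J_{nk}|}{n\delta_{nk}^3}\to0\qquad\text{for every }k.$$

Part (b) applies to every starting value. Over a further range of spacings we can identify the slower rate.

**THEOREM 3.2.** *Assume* A1–A3. *Suppose that $\lambda_n\to\infty$ and that, for each $k$, $\lambda_{nk}/\lambda_n\to\lambda_k^*>0$, $n^2\delta_{nk}^5\ge n^c$ and $n^3\delta_{nk}^7\underline r_{nk}\ge n^c$. Then with probability tending to one the iterates are defined and bounded, and*

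$$\sqrt{n/\lambda_n}\;vec(\hat WW_P^{-1}-I)\to_d\mathcal N(0,\bar{\mathbf I}^{-1}\Lambda\bar{\mathbf I}^{-1}).$$

TABLE 1. *EFFICA under* A1–A3, *with $n_k\sim n^\alpha$, intervals of equal length and $\underline r_{nk}=n^{-o(1)}$*

| Exponent | Behavior |
|---|---|
| $0<\alpha<1/3$ | efficient |
| $1/3<\alpha<2/5$ | normal limit, with error of order $n^{-1+3\alpha/2+o(1)}$ |
| $2/5\le\alpha<1/2$ | not $\sqrt n$-consistent |

## 4. Cross-validation and some computational issues

**4.1. Standard errors.** Take identically distributed sources with a common finite limit $\lambda^*$, and consider the rotation error $(\hat WW_P^{-1})_{12}-(\hat WW_P^{-1})_{21}$. By Theorem 3.1(a), its asymptotic variance is the information bound multiplied by

$$F=1+\frac{\lambda^*\sigma^2}{\mathcal I\sigma^2-1}.$$

The variance read from $\Sigma_n^{-1}$ is the bound divided by $F$. A nominal 95% interval based on $\Sigma_n^{-1}$ therefore has limiting coverage $P(|\mathcal N(0,1)|\le1.96/F)$.

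For logistic sources, $\mathcal I\sigma^2-1=\pi^2/9-1$. Evaluating the asymptotic formula at $n=1000$, with ten splines and spacing $0.6\sigma$, gives $F\approx2$ and coverage of about 67%.

**4.2. The cross-validation rule.** Section 2.5 of [4] chooses $n_k$ from the values $\hat W_k^{(0)}X^i$ as follows. The sample is halved. For $N=1,2,\dots$, criterion (2.3) with $N$ splines is minimized on one half and evaluated on the other, and the two resulting values are averaged. The search stops at the last $N$ of the initial strictly decreasing run. The knots then stay fixed during the iteration. We analyze this rule as printed.

For $k<j$ put

$$\chi_{kj}=\frac{ES_k^4}{\sigma_k^2}-\frac{ES_j^4}{\sigma_j^2},\qquad U_{kj}(W)=P_n[Y_kY_j(Y_k^2-Y_j^2-\chi_{kj})].$$

**B1.** A1 holds, and each source is symmetric with $K_k=ES_k^4/\sigma_k^4-3>0$.

**B2.** Each interval $J_{nk}$, possibly random, has midpoint $O_P(n^{-c})$ and half-length $b_n\{1+o_P(1)\}$. Here $b_n\to\infty$ is nonrandom and $b_n=n^{o(1)}$.

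**B3.** $\hat W^{(0)}=W_P+O_P(n^{-1/2})$, and $\sqrt nU_{12}(\hat W^{(0)})$ has a limit law with no atom at zero.

The simulations in [4] extend the empirical 1% and 99% quantiles outward by $5\sqrt{\log\log n}$, without going past the sample range. Under B1 and B3 this satisfies B2 whenever $nP(S_k>6\sqrt{\log\log n})\to\infty$, for example for logistic and Laplace sources.

B3 holds for $\hat W^{(0)}=W_P$. For sources with unbounded support it also holds for any asymptotically linear start whose influence function grows at most cubically, since such a function cannot cancel the quartic in $U_{12}$.

**THEOREM 4.1.** *Assume* B1–B3 *and put $d_\nu=|\hat W^{(\nu)}W_P^{-1}-I|$. There are $a,\rho>0$, depending only on the source laws, such that the following hold with probability tending to one.*

(a) *The rule selects $n_k=2$ for every $k$.*

(b) *We have $d_1\ge b_nn^{-1/2}$. Further, $d_{\nu+1}\ge ab_n^2d_\nu$ whenever $\nu\ge1$ and $d_1,\dots,d_\nu\le\rho$.*

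*Thus $d_\nu$ exceeds $\rho$ within $O(\log n/\log b_n)$ steps.*

The theorem does not describe the orbit after it leaves this neighborhood. Nor does it contradict Theorem 3.1 of [4], whose conditions the selected knots violate.

For first-order efficiency, cross-validation can simply be omitted. Under A1, Theorem 3.1 shows that $n_k\sim n^{1/4}$ is efficient from any start with a polynomial rate, on any nonrandom intervals that exhaust the support with $\underline r_{nk}=n^{-o(1)}$.

## 5. Proofs of the theorems

The iteration is equivariant, so we take $W_P=I$ and $X=S$.

**5.1. Theorems 3.1 and 3.2.** Write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $P(|\xi|>n^\epsilon a_n)\le n^{-D}$ for all $\epsilon,D>0$ and large $n$, uniformly in any indices.

Put $\varepsilon_n=\min_k\delta_{nk}^c$ and $\Omega_n=\{|W-I|\le\varepsilon_n\}$. The conditions persist when $c$ is decreased. We may thus assume that $c\le1/4$ and, under A3, that $|\hat W^{(0)}-I|=o_P(\varepsilon_n)$. By A2,

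$$\omega_{nk}=(n\delta_{nk}\underline r_{nk})^{-1/2}\quad\text{and}\quad\zeta_{nk}=(n\delta_{nk}^2)^{-1/2}+(n^2\delta_{nk}^4\underline r_{nk})^{-1/2}$$

are $O(n^{-c/4})$.

On $\Omega_n$ use the coordinates $x_{kk}=W_{kk}-1$ and $x_{kj}=W_{kj}/W_{kk}$, so that $x=vec(W-I)+O(|x|^2)$. Let $D_n$ be diagonal, with entry $(1+\lambda_{nk})^{1/2}$ at $(k,j)$, $j\ne k$, and entry one at $(k,k)$. Section 6 derives three statements from A1 and A2. The first two hold uniformly on $\Omega_n$.

**[V]** $D_n^{-1}\{\Sigma_n(W)-\bar{\mathbf I}-\Lambda_n\}D_n^{-1}=o_P(1)$. The rows of $\Sigma_n(W)-\bar{\mathbf I}$ with index $(k,k)$ are $o_P(1)$.

**[L]** Coordinate $(k,j)$ of $\mathbf m_n(W)-\mathbf m_n(I)+\bar{\mathbf I}x$ is

$$o_P(|x|+n^{-1/2})+O_\prec\big(\zeta_{nk}\sqrt{1+\lambda_{nk}}\big)|x|.$$

**[N]** Along any subsequence on which $D_n^{-1}(\bar{\mathbf I}+\Lambda_n)D_n^{-1}$ converges, $\sqrt nD_n^{-1}\mathbf m_n(I)$ is asymptotically centered normal with the limiting covariance. If $\lambda_n\to0$, then $\mathbf m_n(I)=P_n\,vec(M)+o_P(n^{-1/2})$.

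A superscript $+$ denotes the value after one step. If $\Delta=o(1)$, then (2.4) gives

$$x_{kk}^+=x_{kk}+\Delta_{kk}+o(|\Delta|),\qquad x_{kj}^+=x_{kj}+\Delta_{kj}+o\Big(\max_{i\ne k}|\Delta_{ki}|\Big).\tag{5.1}$$

PROOF OF THEOREMS 3.1(a) AND 3.2. In both cases $1+\lambda_{nk}\asymp1+\lambda_n$ for each $k$. Also $\zeta_{nk}\sqrt{1+\lambda_{nk}}=O(n^{-a})$; for Theorem 3.2 this uses $|J_{nk}|=n^{o(1)}$, from Lemma A.1. Put

$$\tau_n=\sqrt{(1+\lambda_n)/n},\qquad x^*=\bar{\mathbf I}^{-1}\mathbf m_n(I),\qquad y=x-x^*.$$

By [N], $x^*=O_P(\tau_n)$. Since $\delta_{nk}\ge n^{-1/2}$ for large $n$, we have $\tau_n\le n^{-1/4+o(1)}=o(\varepsilon_n)$. By [L],

$$\mathbf m_n(W)=-\bar{\mathbf I}y+o_P(|y|+\tau_n).$$

Let subscripts $o$ and $d$ refer to the off-diagonal and diagonal coordinates. Block inversion in [V] shows that $\Sigma_n^{-1}-(\bar{\mathbf I}+\Lambda_n)^{-1}$ is $o_P(1)$ in the $dd$ block and $o_P\{(1+\lambda_n)^{-1}\}$ in the other blocks.

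The matrix $(\bar{\mathbf I}+\Lambda_n)^{-1}\bar{\mathbf I}$ is self-adjoint for the norm $|y|_*=(y^T\bar{\mathbf I}y)^{1/2}$. It is the identity on the $d$ block. Its eigenvalues on the $o$ block lie in $[a/(1+\lambda_n),1]$ for some $a\le1$.

Put $V=\max(|y_o|_*,|y_d|_*)$. By (5.1) there is a sequence $\epsilon_n'\to0$ such that, with probability tending to one, throughout $\Omega_n$,

$$|y_d^+|_*\le\epsilon_n'(V+\tau_n),\qquad|y_o^+|_*\le\Big(1-\frac a{1+\lambda_n}\Big)V+\frac{\epsilon_n'(V+\tau_n)}{1+\lambda_n}.$$

While $V\ge\sqrt{\epsilon_n'}\,\tau_n$, each step multiplies $V$ by at most $1-a/\{2(1+\lambda_n)\}$. Once $V$ is below this level, it stays there. The iterates therefore remain in $\Omega_n$, and

$$\limsup_{\nu\to\infty}|x^{(\nu)}-x^*|=o_P(\tau_n).\tag{5.2}$$

The conclusions follow from [N] and [V]. □

PROOF OF THEOREM 3.1(b) AND (c). For (b), it suffices to consider subsequences on which $\lambda_{nk}\to\infty$ for a fixed $k$. The following statements are uniform on the ball.

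By [L] and [N], $\sqrt nD_n^{-1}\mathbf m_n(W)=O_P(1)$. Its coordinates $(k,j)$, $j\ne k$, differ by $o_P(1)$ from their values at $I$. By [V], the inverse of $D_n^{-1}\Sigma_nD_n^{-1}$ is bounded in probability. Row $(k,j)$ of that inverse is $\sigma_j^{-2}$ times the corresponding coordinate vector, up to $o_P(1)$. Hence, by (5.1),

$$\sqrt{n\lambda_{nk}}\,(x_{kj}^+-x_{kj})=\sigma_j^{-2}\sqrt{n/\lambda_{nk}}\;\mathbf m_{n,kj}(I)+o_P(1).$$

The leading term does not depend on $W$ and has a nondegenerate normal limit. With probability tending to one, every step from the ball thus moves $x_{kj}$ in the same direction, by an amount bounded below on the ball. No orbit can remain there.

Sufficiency in (c) follows from (5.2) and [N]. If the condition fails, then along a subsequence either (b) applies or (a) applies with $\Lambda\ne0$. Both contradict (2.5). □

**5.2. Theorem 4.1.** In this subsection $x=W-I$, with $|x|\le\rho$ for a small constant $\rho$. We may take $c\le1/2$.

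*Step 1: fits with at most three splines.* Let $N\le3$, let $b$ be the half-length of $J_{nk}$, and let $w=W_k$. We compare the empirical fit with the population fit on $[-b,b]$.

Products of two B-splines, and first derivatives of B-splines, have bounded variation and bounded Lipschitz constants. The empirical distribution functions of $wS$ have uniform error $O_P(n^{-1/2})$. The matrices and vectors in the two sets of normal equations therefore differ by $O_P(n^{-c})$, uniformly in $w$. This holds for the full sample and for each half.

On $[0,b/5]$ the centered B-splines are linearly independent cubics in $y/b$. Their population Gram matrix thus has smallest eigenvalue at least $ab^{-6}$. Since $b_n=n^{o(1)}$, the two fits, their first derivatives and their criterion values differ by $O_P(n^{-c/2})$.

By symmetry the population fit is odd, so it is zero for $N=1$. For $N=2,3$ the odd splines form a one-dimensional space. If $B$ is the centered cubic B-spline with unit spacing, then

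$$B(z-\tfrac12)-B(z+\tfrac12)=\tfrac54z-z^3\quad(|z|\le\tfrac12),$$

$$B(z-1)-B(z+1)=z-\tfrac13z^3\quad(|z|\le1).$$

The spacings are $2b/5$ and $b/3$. The odd space is therefore spanned by $\psi_N(y)=b\Psi_N(y/b)$, where $\Psi_N$ is a fixed spline and

$$\psi_N(y)=y-\alpha_Ny^3/b^2\quad(|y|\le b/5),\qquad\alpha_2=5,\quad\alpha_3=3.\tag{5.3}$$

The population fit is $(P\psi_N'/P\psi_N^2)\psi_N$. Because all moments are finite, its criterion value is

$$-\frac{(P\psi_N')^2}{P\psi_N^2}=-\frac1{\sigma^2(w)}-\frac{2\alpha_NK(w)}{b^2}+O(b^{-4}),$$

where $\sigma^2(w)$ and $K(w)$ are the variance and excess kurtosis of $wS$. At the starting value, $K(w)\to_PK_k>0$. So the criterion falls from $N=1$ to $N=2$, and then rises by $\{4K_k+o_P(1)\}/b^2$. This proves (a).

*Step 2: one iteration.* Put $t_n=5/b_n^2$. Let $e$ denote any term bounded by $o_P(1)+C|x|^{1/2}$, uniformly in $W$. Step 1 gives

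$$\hat\phi_k(y)=\gamma_k\{y-t_ng_k(y)\},\qquad\gamma_k=\sigma_k^{-2}+e.$$

Here $f_k(y)=g_k(y)-y^3$ satisfies $|f_k(y)|+|f_k'(y)|\le o_P(1)(1+y^4)$, uniformly in $y$ and $W$. It follows that, for $j\ne k$,

$$P_n[f_k(Y_k)Y_j]=o_P(|x|+n^{-1/2}).\tag{5.4}$$

Indeed, replacing $Y$ by $S$ costs $o_P(|x|)$. We then write $f_k(S_k)=f_k(0)+\int_0^{S_k}f_k'$ and use

$$E|P_n[1(S_k>s)S_j]|\le\sigma_j\{P(S_k>s)/n\}^{1/2}$$

together with the analogous bound for the lower tail.

By (2.4), $\Delta$ is the coefficient array in the least squares regression of the constant 1 on the entries of $\hat M$. For $k<j$ introduce the regressors

$$F_{kj}^1=Y_kY_j-t_ng_k(Y_k)Y_j,\qquad F_{kj}^2=g_k(Y_k)Y_j-g_j(Y_j)Y_k-\chi_{kj}F_{kj}^1.$$

They satisfy

$$\hat M_{kj}=-\gamma_kF_{kj}^1,\qquad\hat M_{jk}=-\gamma_j\{(1+t_n\chi_{kj})F_{kj}^1+t_nF_{kj}^2\}.\tag{5.5}$$

By the uniform law of large numbers, the Gram matrix of the $F_{kj}^1$, $F_{kj}^2$ and $\hat M_{kk}$ is within $e$ of the population Gram matrix of

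$$S_kS_j,\qquad S_kS_j(S_k^2-S_j^2-\chi_{kj}),\qquad\{1-E(S_k^2\mid|S_k|\le1)/\sigma_k^2\}\kappa(S_k).$$

These variables are nonzero. They are orthogonal, by symmetry and the choice of $\chi_{kj}$. Let $s_{kj}$ be the variance of the second one.

All the regressors have empirical means $O(|x|)+O_P(n^{-1/2})$. By (5.4), $P_nF_{kj}^2=U_{kj}(W)+o_P(|x|+n^{-1/2})$. Solving the regression and returning to $\Delta$ through (5.5), we obtain

$$t_nx^+=\mathcal A\,U(W)+e\{|x|+O_P(n^{-1/2})\}.\tag{5.6}$$

Here $\mathcal Az$ has zero diagonal and, for $k<j$,

$$(\mathcal Az)_{kj}=\sigma_k^2z_{kj}/s_{kj},\qquad(\mathcal Az)_{jk}=-\sigma_j^2z_{kj}/s_{kj}.$$

Expanding the polynomial $U$ gives

$$U(W)=\mathcal Lx+O(|x|^2)+O_P(n^{-1/2}),\qquad(\mathcal Lx)_{kj}=\sigma_k^2\sigma_j^2(K_jx_{jk}-K_kx_{kj}).\tag{5.7}$$

*Step 3: expansion.* The map $\mathcal L\mathcal A$ is diagonal, with nonzero entries

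$$-\sigma_k^2\sigma_j^2(K_k\sigma_k^2+K_j\sigma_j^2)/s_{kj}.$$

Hence there are $a_0,a_1>0$ such that $|\mathcal A\mathcal Lx|\ge2a_1|x|$ on the cone

$$\mathcal C=\{x:\operatorname{dist}(x,\operatorname{range}\mathcal A)\le a_0|x|\}.$$

By B3 and (5.6), with probability tending to one, $x^{(1)}\in\mathcal C$ and $|x^{(1)}|\ge b_nn^{-1/2}$. For $x\in\mathcal C$ with $b_nn^{-1/2}\le|x|\le\rho$, equations (5.6) and (5.7) give

$$t_nx^+=\mathcal A\mathcal Lx+\{o_P(1)+O(\rho^{1/2})\}|x|$$

uniformly. For small $\rho$ this implies $x^+\in\mathcal C$ and $|x^+|\ge a_1|x|/t_n$. Induction proves (b). □

## 6. Propositions 6.1–6.3

We now prove [V], [L] and [N] under A1 and A2. The lemmas are in the Appendix. Stochastic bounds are derived at a fixed $W$, and Section A.4 makes them uniform.

Fix $k$ and drop it from $J,\delta,\underline r,\lambda,\omega$ and $\zeta$. Put $N=n_k$, $w=W_k$ and $Y=Y_k=wS$. Let $B_l$ be the $l$th B-spline, with support $\mathcal S_l$ and center $t_l$. Define

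$$p_l=\delta r_k(t_l),\qquad\mathbf h=(B_l/\sqrt{p_l})_{l\le N},\qquad A=P[\mathbf h\mathbf h^T(Y)],\qquad A_n=P_n[\mathbf h\mathbf h^T(Y)].$$

The population fit is $\bar\phi_w=\mathbf h^TA^{-1}P[\mathbf h'(Y)]$. The vector $\mathbf d=\mathbf h'(Y)-\bar\phi_w(Y)\mathbf h(Y)$ has mean zero, and

$$\eta:=\hat\phi_k-\bar\phi_w=\mathbf h^T\theta,\qquad\theta=A_n^{-1}P_n\mathbf d .$$

Put $\theta_0=A^{-1}P_n\mathbf d$.

An *envelope* is a function $\Gamma=n^{o(1)}(1+|S|)^C$. Call a vector $\mathbf f(S)\in\mathbb R^N$ *local* if $|f_l|\le\Gamma p_l^{-1/2}1(Y\in\mathcal S_l)$ for some envelope. By Lemma A.2, $\delta\mathbf d$ is local. So is each of the seven nonzero diagonals of $\mathbf h\mathbf h^T$, after its $l$th entry is multiplied by $\sqrt{p_l}$. Lemmas A.1, A.2 and A.4 therefore give

$$N\prec\delta^{-1},\qquad\|A_n-A\|\prec\omega,\qquad|\theta_0|\prec\sqrt\lambda,\qquad|\theta-\theta_0|\prec\omega\sqrt\lambda .\tag{6.1}$$

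**PROPOSITION 6.1.** *Statement* [V] *holds. The plug-in values of $u_k,v_k,\sigma_k^2$ and $\beta_k$ are uniformly consistent on $\Omega_n$, and $P_n[\hat\phi_k(Y)S_i]=1(i=k)+o_P(1)$ uniformly.*

PROOF. First let $g(S)$ be a nonrandom function bounded by an envelope, and put $\mathbf a=A^{-1}P[\mathbf hg]$. By (A.2) and Lemma A.2, $a_l\prec\sqrt{p_l}$. Thus $(g-\mathbf h^T\mathbf a)\mathbf h$ is local and has mean zero. Lemma A.4 gives

$$P_n[\eta g]=\mathbf a^TP_n\mathbf d+\theta^TP_n[(g-\mathbf h^T\mathbf a)\mathbf h]\prec\frac1{\sqrt n\,\delta}+\frac N{n\delta}\prec(n\delta^2)^{-1/2}.\tag{6.2}$$

Next let $j,j'\ne k$. By Lemma A.1 and (A.2), the band matrix $G=P[\mathbf h\mathbf h^TY_jY_{j'}]$ equals $\sigma_j^21(j=j')A+o(1)$ in operator norm. Its empirical version differs from it by $O_\prec(\omega)$. By (6.1), Lemma A.4 and (A.3),

$$\begin{aligned}P_n[\eta^2Y_jY_{j'}]&=n^{-1}\operatorname{tr}(A^{-1}GA^{-1}P[\mathbf d\mathbf d^T])+O_\prec\big(\lambda\omega+\sqrt N/(n\delta^2)\big)\\&=\lambda\sigma_j^21(j=j')+o_P(1+\lambda).\end{aligned}\tag{6.3}$$

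Finally, let tildes refer to a different source, and put $G=P[\mathbf h\tilde{\mathbf h}^TY_jY_{j'}]$ for arbitrary $j,j'$. Lemma A.1(d) gives $G_{ll'}\prec(p_l\tilde p_{l'})^{1/2}$, so that $|G|\prec1$. Lemma A.4(a), applied to each column, yields $|G^T\theta_0|\prec(n\delta^2)^{-1/2}$.

We apply the matrix Bernstein inequality to the empirical version $G_n$, after truncating $|S|$ at an arbitrarily small power of $n$. The summands have norm $\prec n\omega\tilde\omega$, and their second moment matrices have norm $\prec n(\omega^2+\tilde\omega^2)$. Hence $\|G_n-G\|\prec\omega+\tilde\omega$, and

$$P_n[\eta\tilde\eta Y_jY_{j'}]=\theta^TG_n\tilde\theta\prec(n\delta^2)^{-1/2}\tilde\lambda^{1/2}+(\omega+\tilde\omega)(\lambda\tilde\lambda)^{1/2}.\tag{6.4}$$

Now substitute $\hat\phi_k=\bar\phi_w+\eta$ in each quantity of the proposition. An average containing no $\eta$ differs from its expectation by $O_\prec(n^{-1/2})$, and the expectation has the required limit by Lemma A.3. Averages containing one or two factors $\eta$ are covered by (6.2)–(6.4). □

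**PROPOSITION 6.2.** *Statement* [L] *holds.*

PROOF. Put $R_i(w)=P_n[\hat\phi_k(Y)S_i]$ and fix $j\ne k$. Let

$$\bar\mu_w=\mathbf h^TA^{-1}P[\mathbf h(Y)S_j],\qquad\mathbf z=\{S_j-\bar\mu_w(Y)\}\mathbf h(Y).$$

The normal equations give the exact identity

$$R_j(w)=P_n\psi_w+Q(w),\tag{6.5}$$

where

$$\psi_w=\bar\mu_w'(Y)+\bar\phi_w(Y)\{S_j-\bar\mu_w(Y)\},\qquad Q=(P_n\mathbf d)^TA_n^{-1}P_n\mathbf z .$$

*The linear term.* We have $P\psi_w=P[\bar\phi_w(wS)S_j]$ and $P[\bar\phi_w(S_k)S_j]=0$. Keep the function $\bar\phi_w$ fixed and integrate (A.1) along the segment from $e_k$ to $w$. Lemma A.3 gives

$$P\psi_w=\mathcal I_k\sigma_j^2w_j+o(|w-e_k|).$$

By Lemma A.2, $|\psi_w-\psi_{e_k}|\le\Gamma|w-e_k|/\delta$. Thus

$$(P_n-P)(\psi_w-\psi_{e_k})\prec(n\delta^2)^{-1/2}|w-e_k|.$$

*The quadratic term.* Let a dot denote the derivative in one coordinate of $w$, with $S$ fixed. The vectors $\delta\mathbf d$, $\mathbf z$, $\delta^2\dot{\mathbf d}$ and $\delta\dot{\mathbf z}$ are local. All have mean zero, because $P\mathbf d=P\mathbf z=0$ for every $w$.

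Put $Q_0=(P_n\mathbf d)^TA^{-1}P_n\mathbf z$. Applying Lemma A.4(b) to the three terms of its derivative gives

$$\dot Q_0=\frac1n\,\frac{\partial}{\partial w_i}P[\mathbf d^TA^{-1}\mathbf z]+O_\prec\Big(\frac{\sqrt N}{n\delta^2}\Big).\tag{6.6}$$

Bounding the three expectations separately would give only order $\lambda$. Instead, regard $\mathbf d^TA^{-1}\mathbf z$ as a function $g_w(Y,S_j)$. By (A.1), the derivative of its expectation is

$$P[g_w\ell_i]+P[\partial_ig_w],$$

where $\partial_i$ acts only on $\bar\phi_w$, $\bar\mu_w$ and $A^{-1}$. By Lemma A.2, both $|g_w|$ and $|\partial_ig_w|$ are at most $\Gamma\delta^{-1}\sum_lp_l^{-1}1(Y\in\mathcal S_l)$. By (A.2), the first term of (6.6) is therefore $O_\prec\{N/(n\delta)\}$.

As in (6.1), $\|\dot A_n-\dot A\|\prec\omega/\delta$. So $A_n^{-1}-A^{-1}$ and its derivative have norms $\prec\omega$ and $\prec\omega/\delta$. Lemma A.4(a) then gives $\dot Q-\dot Q_0\prec N\omega/(n\delta^2)$. Altogether,

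$$\dot Q\prec\frac N{n\delta}+\frac{\sqrt N}{n\delta^2}+\frac{N\omega}{n\delta^2}\prec\zeta\sqrt{1+\lambda}.$$

We make these bounds uniform as in Section A.4 and integrate $\dot Q$. The result is

$$R_j(w)=R_j(e_k)+\mathcal I_k\sigma_j^2w_j+\{o(1)+O_\prec(\zeta\sqrt{1+\lambda})\}|w-e_k|+O_\prec(n^{-1}).$$

Now $\mathbf m_{n,kj}(W)=-\sum_iW_{ji}R_i(w)$, and $R_i(w)=1(i=k)+o_P(1)$ by Proposition 6.1. In view of (2.2), this proves [L] for $j\ne k$.

*The diagonal coordinates.* Asymptotic equicontinuity over slabs, together with (A.1), gives

$$P_n\kappa(Y)=P_n\kappa(S_k)-(1-u_k)x_{kk}+o_P(|x|+n^{-1/2}).$$

Also $P_nY=P_nS_k+o_P(n^{-1/2})$. By Proposition 6.1,

$$\mathbf m_{n,kk}(W)=P_nM_{kk}-\beta_k(1-u_k)x_{kk}+o_P(|x|+n^{-1/2}).\tag{6.7}$$

This completes the proof. □

**PROPOSITION 6.3.** *Statement* [N] *holds.*

PROOF. At $W=I$, the fit $\hat\phi_k$ depends only on the $k$th source. Condition on that source and compute variances in $R_j(e_k)$, $j\ne k$. Replacing $\bar\phi_{e_k}$ by $\phi_k$ costs $o_P(n^{-1/2})$. By (6.1), replacing $\theta$ by $\theta_0$ costs $o_P(\sqrt{\lambda/n})$. What remains is

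$$P_n[\phi_k(S_k)S_j]+n^{-2}\sum_{i,i'}\mathbf d(S_k^{i'})^TA^{-1}\mathbf h(S_k^i)S_j^i .$$

The terms with $i=i'$ have mean zero and total variance $\prec n^{-3}\delta^{-2}\sum_lp_l^{-1}\le C\lambda\omega^2/n$, so they can be dropped.

Thus $\sqrt nD_n^{-1}\mathbf m_n(I)=n^{-1/2}D_n^{-1}\sum_i\xi^i+o_P(1)$, with martingale differences

$$\xi_{kk}^i=M_{kk}(S^i),\qquad\xi_{kj}^i=M_{kj}(S^i)-f_{ki}(S_k^i)S_j^i-g_{kji}(S_k^i),$$

where

$$f_{ki}=\frac1n\mathbf h^TA^{-1}\sum_{i'<i}\mathbf d(S_k^{i'}),\qquad g_{kji}=\frac1n\mathbf d^TA^{-1}\sum_{i'<i}\mathbf h(S_k^{i'})S_j^{i'} .$$

Take inner products in $L^2(r_k)$. Lemma A.4(b) and (A.3) give, uniformly in $i$,

$$\langle f_{ki},f_{ki}\rangle=\frac in\lambda+o_P(1+\lambda),\qquad\langle g_{kji},g_{kj'i}\rangle=\frac in\lambda\sigma_j^21(j=j')+o_P(1+\lambda).$$

For a fixed $F\in L^2(r_k)$, Bessel's inequality bounds $|P[\mathbf hF]|$ and $\delta|P[\mathbf dF]|$. By Lemma A.4(a), $\langle f_{ki},F\rangle$ and $\langle g_{kji},F\rangle$ are therefore $O_\prec\{(n\delta^2)^{-1/2}\}$.

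The sources are independent, so all conditional covariances factor. Apart from the covariances of $M$ and the two just computed, each is zero or is a constant times one or two of these small inner products. Since $n^{-1}\sum_i2i/n\to1$, the normalized predictable covariance is

$$D_n^{-1}(\bar{\mathbf I}+\Lambda_n)D_n^{-1}+o_P(1).$$

Moreover, $|f_{ki}|_\infty+|g_{kji}|_\infty\prec\omega\sqrt{n\lambda}$. Together with A1, this gives the conditional Lindeberg condition, and the martingale central limit theorem applies.

If $\lambda_n\to0$, the part of the martingale not involving $M$ has predictable variance $o_P(1)$. It is therefore $o_P(1)$. □

## 7. Conclusion

Under A1–A3, the exact condition for the efficiency of EFFICA is $n\delta_{nk}^3/|J_{nk}|\to\infty$. The restriction $\delta\gg n^{-1/11}$ can thus be relaxed to about $n^{-1/3}$ and no further, and any polynomial rate suffices for the starting value. Under B1–B3, the published stopping rule for cross-validation lies outside the efficient range and makes the iteration unstable. We have not determined the threshold for sources with only a few moments, or the behavior for knots finer than A2 permits.

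## APPENDIX

**A.1. Some standard results.** We use the following facts.

(I) For martingale differences $\xi_i$ and $q\ge2$ [8, Theorem 2.12],

$$E\Big|\sum_i\xi_i\Big|^q\le C_q\Big\{E\Big(\sum_iE[\xi_i^2\mid\mathcal F_{i-1}]\Big)^{q/2}+\sum_iE|\xi_i|^q\Big\}.$$

A martingale array is asymptotically normal if its predictable variance converges in probability to a constant and the conditional Lindeberg condition holds [8, Corollary 3.1].

(II) Let $Z_i$ be independent centered $N\times\tilde N$ matrices with $\|Z_i\|\le R$. If $\|\sum EZ_iZ_i^T\|$ and $\|\sum EZ_i^TZ_i\|$ are at most $v$, then [17, Theorem 1.6]

$$P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le(N+\tilde N)\exp\{-t^2/(2v+2Rt/3)\}.$$

(III) If a symmetric matrix $A$ has fixed bandwidth and spectrum in a fixed compact subset of $(0,\infty)$, then $|(A^{-1})_{ll'}|\le C\varrho^{|l-l'|}$. The constants $C$ and $\varrho<1$ do not depend on the dimension [6].

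(IV) Half-spaces and slabs in $\mathbb R^m$ are Donsker classes. Their products with a fixed integrable function are Glivenko–Cantelli classes [18].

**A.2. Population bounds.** We keep the notation of Section 6 and assume A1 and A2. All bounds are uniform on $\Omega_n$. Write $O^*(s)$ for a quantity that is $O(\delta^{-\epsilon}s)$ for every $\epsilon>0$. Note that $\varepsilon_nO^*(1)\to0$. Let $S_{-k}$ be $S$ without its $k$th entry.

**LEMMA A.1.** (a) $\max_{t\in J}|t|=O^*(1)$.

(b) *For fixed $a>0$, $r_k(s)/r_k(t)\to1$ uniformly in $t\in J$ and $|s-t|\le C\delta^a$.*

(c) *For a fixed polynomial $g$, the measure $E[g(S_{-k});Y\in dt]$ has density $r_k(t)\{Eg(S_{-k})+o(1)\}$ on $J$.*

(d) *For $j\ne k$, the density of $(Y_k,Y_j)$ is at most $Cr_k(t)r_j(t')$ on $J_{nk}\times J_{nj}$.*

PROOF. The interval $J$ eventually contains each compact subset of $\{r_k>0\}$, and in particular the origin. Hence $\underline r\max_J|t|^{q+1}\le(q+1)E|S_k|^q$ for every $q$, which gives (a).

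Hölder's inequality applied to $(r_k^{1/q})'=-\phi_kr_k^{1/q}/q$ gives

$$|r_k^{1/q}(s)-r_k^{1/q}(t)|\le C_q|s-t|^{1-1/q}.$$

Since $r_k^{1/q}(t)\ge\delta^{1/(cq)}$, a large $q$ gives (b).

The density in (c) is

$$w_k^{-1}E\Big[g(S_{-k})\,r_k\Big(\frac{t-\sum_{j\ne k}w_jS_j}{w_k}\Big)\Big].$$

On $\{|S_{-k}|\le\varepsilon_n^{-1/2}\}$, the argument of $r_k$ is within $C\varepsilon_n^{1/2}$ of $t$, so (b) applies. Since $r_k$ is bounded, the complement contributes $O(\varepsilon_n^q)$ for every $q$. This is negligible, as $\underline r\ge\varepsilon_n^{1/c^2}$. For (d), condition on the other $m-2$ sources and apply the same argument to both densities. □

Integration by parts in $S_k$ gives, for the functions $g$ used in this paper,

$$\frac{\partial}{\partial w_i}Pg(Y,S_{-k})=P[g(Y,S_{-k})\ell_i],\qquad\ell_i=\frac{\phi_k(S_k)S_i-1(i=k)}{w_k}.\tag{A.1}$$

For $g=\kappa$ this follows by smooth approximation in the integrated identity.

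By Lemma A.1, $P(Y\in\mathcal S_l)\sim4p_l$. Since $p_l\ge\delta^{1+1/c}$, Hölder's inequality gives, for each fixed $q$,

$$E[(1+|S|+|\phi_k(S_k)|)^q;\,Y\in\mathcal S_l]=O^*(p_l).\tag{A.2}$$

**LEMMA A.2.** *The matrices $A$, $A^{-1}$ and $\delta^2P[\mathbf d\mathbf d^T]$ have bounded operator norms, and $\|\dot A\|=O^*(1)$. If $|a_l|\le\sqrt{p_l}$ for all $l$, then $|(A^{-1}\mathbf a)_l|\le C\sqrt{p_l}$. With $\partial_i$ denoting differentiation of the spline coefficients in $w_i$,*

$$|\bar\phi_w|_\infty=O^*(1),\qquad|\bar\phi_w'|_\infty+|\partial_i\bar\phi_w|_\infty=O^*(\delta^{-1}),$$

$$|\bar\mu_w|_\infty+\delta|\bar\mu_w'|_\infty=O^*(|w-e_k|),\qquad|\partial_i\bar\mu_w|_\infty=O^*(1).$$

*Finally,*

$$n^{-1}\operatorname{tr}(A^{-1}P[\mathbf d\mathbf d^T])=\lambda\{1+o(1)\}.\tag{A.3}$$

PROOF. Let $T_0$ and $T_1$ be the Toeplitz Gram matrices, in $L^2(\mathbb R)$, of $N$ consecutive cubic B-splines with unit spacing and of their derivatives. Their symbols are

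$$T_0(\xi)=\frac{1208+1191\cos\xi+120\cos2\xi+\cos3\xi}{2520}>0,$$

$$T_1(\xi)=\frac{40-15\cos\xi-24\cos2\xi-\cos3\xi}{60}.$$

By Lemma A.1, $A=T_0+o(1)$ entrywise. Since the matrices are banded, this also holds in operator norm. The entrywise assertion about $A^{-1}$ follows from (III), because $p_{l+1}/p_l\to1$ uniformly. Equations (A.1) and (A.2) give the bound on $\dot A$.

We have $P[h_l'(Y)]=P[h_l(Y)\phi_k(S_k)]/w_k=O^*(\sqrt{p_l})$. By (A.1), its derivative in $w_i$ is $O^*(\sqrt{p_l}/\delta)$. Likewise, $P[h_l(Y)S_j]$ vanishes at $w=e_k$ and has derivative $O^*(\sqrt{p_l})$. Multiplication by $A^{-1}$ gives the sup-norm bounds, since at most four B-splines are nonzero at any point.

In particular, $\delta|\bar\phi_w|_\infty\to0$, so $\delta^2P[\mathbf d\mathbf d^T]=T_1+o(1)$. The matrices $T_0^{-1}$ and $T_1$ differ from their circulant counterparts by matrices of bounded rank and norm. Hence

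$$N^{-1}\operatorname{tr}(T_0^{-1}T_1)\to\frac1\pi\int_0^\pi\frac{T_1(\xi)}{T_0(\xi)}\,d\xi=c_*,$$

which proves (A.3). □

**LEMMA A.3.** *Uniformly in $w,w'$ within $\varepsilon_n$ of $e_k$,*

$$P[\{\bar\phi_w(w'S)-\phi_k(S_k)\}^2(1+|S_{-k}|^2)]\to0 .$$

PROOF. Choose a continuous $\varphi$, compactly supported in $\{r_k>0\}$, within $\epsilon$ of $\phi_k$ in $L^2(r_k)$. The splines $\sum_l\varphi(t_l)B_l$ converge uniformly to $\varphi$.

The variable $\bar\phi_w(wS)$ is the $L^2(P)$ projection of $\phi_k(S_k)/w_k$ onto the splines in $wS$. Thus $(\bar\phi_w-\varphi)(wS)$ has norm at most $2\epsilon+o(1)$. By Lemma A.1(c), replacing $wS$ by $w'S$ and inserting the weight changes this bound by at most a constant factor. Finally, $\varphi(w'S)\to\varphi(S_k)$ in the weighted norm. Let $\epsilon\to0$. □

**A.3. Empirical bounds.** For $i\le n$, write $\mathbf f_{[i]}=n^{-1}\sum_{i'\le i}\mathbf f(S^{i'})$.

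**LEMMA A.4.** *Let $\mathbf f,\mathbf g$ be local, and let $\mathbf a$ and $G$ be nonrandom with $\|G\|\prec1$. The following hold uniformly in $i\le n$.*

(a) $\mathbf a^T(\mathbf f_{[i]}-E\mathbf f_{[i]})\prec|\mathbf a|n^{-1/2}$.

(b) *If $P\mathbf f=P\mathbf g=0$, then*

$$\mathbf f_{[i]}^TG\mathbf g_{[i]}=in^{-2}P[\mathbf f^TG\mathbf g]+O_\prec(\sqrt N/n).$$

PROOF. A local vector has a bounded number of nonzero entries, and $p_l\ge1/n$. By (A.2), $P|\mathbf a^T\mathbf f|^q\prec|\mathbf a|^qn^{q/2-1}$ for every $q\ge2$. Inequality (I) gives the bound in (a) in every $L^q$, up to a factor $n^{o(1)}$. Markov's inequality proves (a).

For (b), multiply by $n^2$. The off-diagonal part of the double sum consists of two martingales. One has increments $\mathbf f(S^i)^T\mathbf v_i$, where $\mathbf v_i=nG\mathbf g_{[i-1]}$, and the other is symmetric to it. Every $L^q$ norm of $|\mathbf v_i|$ is $\prec\sqrt{nN}$. The preceding moment bound and (I) show that both martingales are $O_\prec(n\sqrt N)$.

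On the diagonal, $P|\mathbf f^TG\mathbf g|^q\prec\sum_lp_l^{1-q}\le Nn^{q-1}$. By (I), the centered diagonal sum is also $O_\prec(n\sqrt N)$. □

**A.4. Uniformity in $W$.** Each bound of type $\prec$ in Section 6 holds simultaneously on an $n^{-C_1}$-net of $\Omega_n$, for any fixed $C_1$. Moreover, $\max_i|S^i|\prec1$.

On $\{\max_i|S^i|\le n\}$, the matrices $A_n$ and $A$ have Lipschitz constants bounded by a fixed power of $n$. For large $C_1$, the bound on $A_n-A$ therefore extends to $\Omega_n$, and $A_n^{-1}$ is uniformly bounded. The other statistics then also have polynomially bounded Lipschitz constants. This includes $\dot Q$, because the second derivative of a cubic spline is Lipschitz. Passing from the net to $\Omega_n$ costs at most $n^{-1}$.

The only exceptions are the averages in Proposition 6.1 that contain an indicator $1(|Y_j|\le1)$. The indicator can change only for observations with $\big||Y_j|-1\big|\le n^{-1}$ at the nearest net point. Their number is $\prec1$, since $Y_j$ has a bounded density. Each changes the average by

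$$O_\prec\{(1+|\eta|_\infty)/n\}=O_\prec\big(n^{-1}+\omega\sqrt{\lambda/n}\big),$$

which is within the bound (6.2).
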